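\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erf}{erf}

\begin{document}
\title{Block Formats Attain the Shannon Limit:\\ Exact Error Law and Optimal Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A block format stores $n$ numbers as $p$-bit mantissas with one shared $b$-bit scale. Such formats are usually regarded as scalar quantizers, which stay a constant factor away from the information-theoretic limit at high precision. We show that one shared scale is enough to remove this gap. For normally distributed vectors and large $n$ and $p$, we find the smallest inner product error over all mantissa alphabets and all sets of scales, with its exact constant. It is given by a one-dimensional variational formula in the ratio $\min(p,b)/n$. As this ratio grows, the loss relative to the Shannon limit falls from $4.35$ dB to zero. At sufficient precision, block formats match the best unstructured vector quantizers of the same dimension even in the second-order term $(\ln n)/n$. We then solve the block size selection problem for a large budget of $R$ bits per element. The optimal block size is $(2+o(1))R/\log_2\log_2R$, and its relative excess error is $(1+o(1))\ln R\,\log_2\log_2R/(2R)$. For integer mantissas we compute the exact gain from searching the scale, and we prove that with entropy coding they also reach the Shannon limit.
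\end{abstract}

\section{Introduction}
Most of the cost of running a deep neural network is spent on moving and multiplying large matrices. Accelerators reduce this cost by storing the entries in block formats, in which a short block of low-precision mantissas shares one scale. The inner product of two blocks is then a low-precision inner product multiplied by two scales. A designer has to choose the mantissa alphabet, the scale format and the block size, and would like to know how much accuracy the block structure itself gives away.

Soloveychik, Lyubomirsky, Wang and Bhoja \cite{slwb} studied these questions statistically. For normal vectors, integer mantissas, and a scale set by the largest absolute value in the block, they bounded the variance of the inner product error by a quantity of order $4^{-p}n\ln n$. They took the format with a full-precision scale, Scaled Block Floating Point (SBFP), as the benchmark and selected block sizes by comparison with it. Ordentlich and Polyanskiy \cite{op1} later found the absolute benchmark. With $R\geqslant1$ bits per element, the best possible variance per element of long vectors is $2\cdot4^{-R}-16^{-R}$, and high-dimensional lattice quantizers attain it. In \cite{op2} they estimated the distance of practical formats from this limit under a uniform noise model, and noted that the block size must be optimized against the cost of the scales.

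The classical theory suggests that this distance cannot vanish. At high rate, scalar quantization of normal data loses a factor $\sqrt3\pi/2$ ($4.35$ dB) at fixed length \cite{pd} and a factor $\pi e/6$ ($1.53$ dB) with entropy coding \cite{gp}. Orr, Ribar and Luschi \cite{orr} explain the success of block scaling as an implicit variable-length code, and entropy-coded scalar quantization is the best scheme in their comparison. Zadeh and Constantinides \cite{zc} prove that for a fixed alphabet size and large blocks, the representable directions cover the sphere strictly worse than spherical codes do. On the other hand, it is known that the choice of the scale matters. Gao et al. \cite{gao} search the scale of an integer grid and obtain errors of optimal order. Gupta et al. \cite{gupta} measure a substantial gain from scale search and observe that it fades as the block grows. Egiazarian et al. \cite{grid} let each block choose among several grids. These works do not determine the accuracy of the best block format or its block size.

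This article determines both in the high-precision regime. First, we prove matching upper and lower bounds on the error of the best block format, and we do the same for integer mantissas. Second, we show that block formats can match the best vector quantizer in dimension $n$ up to a relative error $O(1/n)$, so that they asymptotically attain the limit of \cite{op1}. Third, we find the optimal block size for a given bit budget and the exact rate at which the limit is approached. The reason behind these results is that very small changes of the scale produce pairwise independent rounding errors. A search over such scales therefore acts like a search over a random codebook.

Sections \ref{sec:quant} and \ref{sec:model} set up the formats and the error criterion. Section \ref{sec:asymp} states the limiting laws, and Section \ref{sec:hd} gives bounds with explicit remainders. Section \ref{sec:perf} applies them to block size selection, and Section \ref{sec:num} evaluates the law for integer mantissas. The longer proofs are collected in the Appendix.

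\section{Block Quantization}
\label{sec:quant}
We extend the definition in \cite{slwb} so that it includes floating point and tabulated mantissas.

\begin{definition}[Block Format]
A block format with parameters $(n,p,b)$ consists of an alphabet $A=-A\subset\R$ with $1\leqslant|A|\leqslant2^p$ and a nonempty closed set of scales $S\subset\R$ with $|S|\leqslant2^b$. It represents the vectors
\begin{equation}
(s\,a_1,\dots,s\,a_n),\qquad s\in S,\quad a_i\in A,
\end{equation}
and its rate is $p+b/n$ bits per element.
\end{definition}

The numbers $p$ and $b$ need not be integers, and $b=\infty$ places no restriction on the size of $S$. The symmetry of $A$ is used only to pass from distortion to inner products. Our lower bounds on distortion hold without it.

\subsection{Quantization with Scale Search}
A vector $X\in\R^n$ is stored as the nearest representable vector $\widehat X$, so that
\begin{equation}
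\|X-\widehat X\|^2=\min_{s\in S}\sum_{i=1}^n\dist(X_i,sA)^2 .
\end{equation}
For finite $b$, the encoder rounds the block once for each scale and keeps the best result. Decoding and inner products are not affected by how the scale was found.

\subsection{Integer Mantissas}
The formats of \cite{slwb} have $A=\{-\alpha,\dots,\alpha\}$ with $\alpha=2^{p-1}-1$. SBFP has $S=\R$, but does not search and always takes $s=Y/\alpha$, where $Y=\max_i|X_i|$.

\section{Statistical Model}
\label{sec:model}
Let $X,X^{(1)},X^{(2)}$ be independent standard normal vectors in $\R^n$. A different variance can be absorbed into the scales. The distortion and the inner product error of a format $F$ are
\begin{equation}
D(F)=\frac1n\E\|X-\widehat X\|^2,\qquad
\Delta E=\langle X^{(1)},X^{(2)}\rangle-\langle\widehat X^{(1)},\widehat X^{(2)}\rangle .
\end{equation}
We work with the actual rounding errors and assume no noise model. Let $D^*(n,p,b)$ be the infimum of $D(F)$ over the formats with parameters $(n,p,b)$. The two criteria turn out to be equivalent.

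\begin{lemma}
\label{lem:inner}
Consider a class of formats of block size $n$ that is closed under multiplying $S$ by real constants, and let $D^*$ be the infimum of its distortions. Then the infimum of $\var[\Delta E]$ over the class is $n(2D^*-D^{*2})$. It is approached along every sequence of formats in the class whose distortions tend to $D^*$.
\end{lemma}
\begin{proof}
The representable set is closed, so $\widehat X$ is almost surely unique. It therefore commutes with signed permutations of the coordinates. Hence $\E\widehat X=0$, $\E[\widehat XX^\top]=uI$ and $\E[\widehat X\widehat X^\top]=vI$ for some scalars $u,v$. This gives $D=1-2u+v$ and
\begin{equation}
\label{eq:uv}
\frac1n\var[\Delta E]=1-2u^2+v^2=2D-D^2+2(u-v)^2 .
\end{equation}
The case $v=0$ is immediate. Otherwise $(u/v)\widehat X$ is representable in a format of the class, so $D^*\leqslant1-u^2/v$. Consequently $1-2u^2+v^2\geqslant1-u^4/v^2\geqslant2D^*-D^{*2}$. Also $(u-v)^2=v(D-1+u^2/v)\leqslant(1+\sqrt D)^2(D-D^*)$, which proves the last claim.
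\end{proof}

By Shannon's converse \cite{shannon}, every quantizer of rate $R$, of fixed or variable length, has $D\geqslant4^{-R}$. Lemma \ref{lem:inner} shows that approaching this bound means approaching the inner product limit of \cite{op1}. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Asymptotic Bounds}
\label{sec:asymp}
Let $\xi$ be standard normal with density $\phi$, and let $U$ be uniform on $[-\frac12,\frac12]$. Define
\begin{align}
\psi(t)&=-\ln\E e^{-tU^2}=\frac12\ln\frac t\pi-\ln\erf\frac{\sqrt t}2,\label{eq:psi}\\
\Psi(\beta)&=\inf\Big\{\E\,\psi\big(\beta/\lambda(\xi)^2\big):\ \lambda>0,\ \int_\R\lambda\leqslant1\Big\}.\label{eq:Psi}
\end{align}
The function $\lambda$ plays the role of the density of the mantissa levels. For $\kappa\geqslant0$ put
\begin{align}
d(\kappa)&=\sup_{\beta>0}\frac{\Psi(\beta)-\kappa}\beta, & G(\kappa)&=e^{2\kappa}d(\kappa),\\
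d_0(\kappa)&=\sup_{\beta>0}\frac{\psi(\beta)-\kappa}\beta, & g(\kappa)&=2\pi e\cdot e^{2\kappa}d_0(\kappa).
\end{align}

\begin{lemma}
\label{lem:G}
The functions $G$ and $g$ are continuous and nonincreasing on $[0,\infty)$, with $G(0)=\sqrt3\pi/2$ and $g(0)=\pi e/6$. Both $G(\kappa)-1$ and $g(\kappa)-1$ lie between $c\exp(-Ce^{2\kappa})$ and $C\exp(-ce^{2\kappa})$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

Accordingly, we set $G(\infty)=g(\infty)=1$.

\subsection{General Mantissas}
\begin{prop}[Exact Error Law]
\label{prop:main}
Let $n,p\to\infty$, and let $b\in[0,\infty]$ vary so that $\min(p,b)\ln2/n\to\kappa\in[0,\infty)$. Then
\begin{equation}
\label{eq:main}
D^*(n,p,b)=(1+o(1))\,4^{-p}e^{-2\kappa}G(\kappa),
\end{equation}
and the infimum of $\var[\Delta E]$ is $(2+o(1))\,n\,4^{-p}e^{-2\kappa}G(\kappa)$. If $b\leqslant p$, the lower bound in (\ref{eq:main}) remains true when each block may choose among $2^b$ arbitrary alphabets of size at most $2^p$.
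\end{prop}
\begin{proof}See the Appendix.\end{proof}

For $b\leqslant p$, the factor $4^{-p}e^{-2\kappa}$ is asymptotically the Shannon limit at the rate of the format, so $G(\kappa)$ is the loss caused by the block structure. Since $G$ is nonincreasing, a bit spent on the scale is worth at least as much as a bit spent on the mantissas until $b$ reaches $p$. Further scale bits do not change the leading term. The last sentence of the proposition shows that, for $b\leqslant p$, spending the shared bits on zero points or grid selectors cannot improve on a plain scale.

The construction is simple to describe. Suppose that the alphabet has step $\Delta$ near a value $x$, and let the scales be $s_k=(1+k/P)^{-1}$ with $k\ll P$. The position of $x/s_k$ between two neighboring levels is $\theta+k\omega$ modulo $1$, where $\theta$ is the position of $x$ and $\omega=x/(P\Delta)$. For $1\ll P\ll1/\Delta$, the numbers $\theta$ and $\omega$ read different digits of $x$, so they are nearly independent and uniform modulo $1$. The rounding errors under different scales are then nearly pairwise independent. Lemma \ref{lem:couple} makes this precise through a coupling.

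\subsection{Integer Mantissas}
\begin{prop}[Integer Mantissas]
\label{prop:int}
(a) Let $A=\{-\alpha,\dots,\alpha\}$ with $\alpha=2^{p-1}-1$, and let $S=\R$. If $n\to\infty$ and $p\ln2/n\to\kappa\in(0,\infty)$, then
\begin{equation}
\label{eq:int}
D=(1+o(1))\frac{2\ln n}{\alpha^2}\,d_0(\kappa),\qquad\var[\Delta E]=(2+o(1))nD .
\end{equation}
(b) Let $n,R\to\infty$ with $R\ln2/n\to\kappa\in(0,\infty]$. There are an encoder into a format with integer mantissas and a prefix code of mean length at most $nR$ bits per block such that
\begin{equation}
D\leqslant(g(\kappa)+o(1))4^{-R},\qquad\var[\Delta E]\leqslant2nD .
\end{equation}
\end{prop}
\begin{proof}See the Appendix.\end{proof}

The uniform noise model assigns to SBFP the value (\ref{eq:int}) with $d_0(0)=1/12$ in place of $d_0(\kappa)$. Relative to that value, searching the scale gains the factor $12d_0(\kappa)\leqslant e^{-2\kappa}$ without changing the format. Part (b) with $\kappa=\infty$ meets Shannon's bound. Thus the $1.53$ dB loss can be removed while inner products are still computed in integer arithmetic. For finite $\kappa$, part (b) is only an upper bound.

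\section{High-dimensional Bounds}
\label{sec:hd}
To locate the best block size we need remainder terms. The first bound is a quantitative form of the lower bound in Proposition \ref{prop:main}.

\begin{prop}[Lower Bound for All Block Formats]
\label{prop:conv}
Let $q=\min(n,p)$ and $\kappa=\min(p,b)\ln2/n$. If $q\geqslant C$ and $\kappa\leqslant\ln q$, then
\begin{equation}
4^pe^{2\kappa}D^*(n,p,b)\geqslant G(\kappa+q^{-1/10})-Cq^{-1/10}.
\end{equation}
\end{prop}
\begin{proof}See the Appendix.\end{proof}

The second bound shows that, given enough scale bits, the leading loss of a block format is the one suffered by every quantizer of its dimension.

\begin{prop}[Second-order Optimality]
\label{prop:second}
(a) Let $n\geqslant2$ and $2^R\geqslant2n$. Every quantizer of $\R^n$ with at most $2^{nR}$ points satisfies $4^RD\geqslant1+(\ln n-C)/n$.

(b) There is a constant $C_0$ with the following property. If $n\geqslant C_0$ and
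\begin{equation}
\label{eq:range}
\frac n2\log_2\ln n+C_0n\leqslant b\leqslant\min\{n\log_2n,\ p-27\log_2p\},
\end{equation}
then, with $R=p+b/n$,
\begin{equation}
4^RD^*(n,p,b)=1+\frac{\ln n+O(1)}n .
\end{equation}
\end{prop}
\begin{proof}See the Appendix.\end{proof}

Part (a) is a finite-rate version of Zador's sphere bound \cite{zador}, and the new statement is (b). The levels used in (b) essentially follow the normal quantiles, as in the NormalFloat format \cite{nf}, with a vanishing fraction reserved for the tails. At $\kappa=0$ the optimal levels instead follow the cube root rule $\lambda\propto\phi^{1/3}$ of \cite{pd,orr}. The two known design rules thus appear at the two ends of the curve $G$.

\section{Block Format Performance}
\label{sec:perf}
\subsection{Loss at a Fixed Bit Budget}
The measure proposed in \cite{slwb} compares a format with SBFP of the same block size and precision. To compare different block sizes, we charge for the scale bits and divide by the Shannon limit. The loss of the best format of block size $n$ is then
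\begin{equation}
L(n,R)=\inf\{4^RD^*(n,p,b):\ p+b/n\leqslant R\}\geqslant1 .
\end{equation}
By Lemma \ref{lem:inner}, the block size that minimizes $L$ also minimizes $\var[\Delta E]/n$.

\begin{prop}[Loss Curve]
\label{prop:curve}
As $\min(n,R)\to\infty$, we have $L(n,R)-G(R\ln2/n)\to0$. As $R\to\infty$, we have $L(n,R)\to1$ if and only if $n\to\infty$ and $n/R\to0$.
\end{prop}
\begin{proof}See the Appendix.\end{proof}

\subsection{Optimal Block Size}
Small blocks pay the dimension penalty $(\ln n)/n$. Large blocks pay $G(R\ln2/n)-1$, because a scale carries only about $R$ useful bits. The second penalty depends doubly exponentially on $R/n$, so the point at which it takes over is sharply defined.

\begin{prop}[Optimal Block Size]
\label{prop:size}
For all large $R$, the loss $L(n,R)$ attains its minimum over $n\geqslant1$. As $R\to\infty$, every minimizer $n^*$ satisfies
\begin{equation}
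n^*=(2+o(1))\frac R{\log_2\log_2R},\qquad
L(n^*,R)=1+(1+o(1))\frac{\ln R\,\log_2\log_2R}{2R}.
\end{equation}
\end{prop}
\begin{proof}See the Appendix.\end{proof}

\section{Numerical Evaluation}
\label{sec:num}
The law for integer mantissas has a closed parametric form. Writing the maximizer in the definition of $d_0$ as $\beta=4z^2$ gives
\begin{equation}
\nu=1-\frac{2ze^{-z^2}}{\sqrt\pi\erf z},\qquad
\kappa=\ln\frac{2z}{\sqrt\pi\erf z}-\frac\nu2,\qquad d_0(\kappa)=\frac\nu{8z^2}.
\end{equation}
Some values are listed below.
\begin{center}
\begin{tabular}{ccccc}
$z$ & scale bits per element, $\kappa/\ln2$ & $12d_0(\kappa)$ & $g(\kappa)$ & $g(\kappa)$ in dB\\\hline
$0$ & $0$ & $1$ & $1.423$ & $1.53$\\
$1$ & $0.055$ & $0.761$ & $1.169$ & $0.68$\\
$1.5$ & $0.221$ & $0.544$ & $1.051$ & $0.21$\\
$2$ & $0.490$ & $0.359$ & $1.009$ & $0.04$
\end{tabular}
\end{center}
In the limit, a quarter of a scale bit per element already removes most of the $1.53$ dB loss. These numbers are values of the limiting formula and do not come from simulations. The constants in our bounds are not optimized, and the propositions do not determine the best format at $p=4$ or $p=8$.

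\section{Conclusions}
A shared scale is normally introduced to extend the dynamic range. We have shown that, when it is searched, it also supplies the gain of vector quantization. For normal data at high precision, the best block format follows the curve $G$, which joins the classical scalar constant to the Shannon limit. The limit is reached exactly when the block size is large but small compared with the bit budget $R$. It is approached fastest at block size about $2R/\log_2\log_2R$. The additional work falls on the encoder, since the representation remains one scale and $n$ mantissas.

\section{Appendix}
Several standard ideas are used below. Pairwise independence of points in an arithmetic progression is familiar from averaging arguments for linear codes and lattices \cite{loeliger}. Trying many independent dithers of one lattice appears in \cite{lingli}. Estimating the probability of a distortion ball by a change of measure is a basic tool of rate-distortion theory \cite{dk}. The steps specific to block formats are Lemma \ref{lem:couple} and the count of useful scales in the proof of Proposition \ref{prop:conv}.

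The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1/12$. By (\ref{eq:psi}),
\begin{equation}
\label{eq:scal}
\psi(e^{2a}t)\leqslant\psi(t)+a,\qquad\Psi(e^{2a}t)\leqslant\Psi(t)+a\qquad(a\geqslant0).
\end{equation}
In particular, $\psi'(t)\leqslant1/(2t)$ and $\psi(t)\leqslant\min\{t/12,\,1+\frac12\ln_+t\}$. The function
\begin{equation}
\label{eq:Theta}
\Theta_\beta(\Delta)=\int_{-\Delta/2}^{\Delta/2}e^{-\beta y^2}dy=\Delta e^{-\psi(\beta\Delta^2)}
\end{equation}
is concave for $\Delta\geqslant0$. Hence $y\mapsto y\Theta_\beta(1/y)$ is concave, and $y\mapsto\psi(\beta/y^2)$ is convex and decreasing for $y>0$.

\begin{proof}[Proof of Lemma \ref{lem:G}]
Put $H(\gamma,\kappa)=\Psi(\gamma e^{2\kappa})-\kappa$, so that $G(\kappa)=\sup_{\gamma>0}H(\gamma,\kappa)/\gamma$. By (\ref{eq:scal}), $H$ is nonincreasing in $\kappa$, and so is $G$. Let $\lambda_0$ be the $\mathcal N(0,3)$ density. Then
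\begin{equation}
\Psi(\beta)\leqslant\frac\beta{12}\E\lambda_0(\xi)^{-2}=\frac{\sqrt3\pi}2\beta<3\beta .
\end{equation}
Thus $d$ is finite, convex, nonincreasing and lower semicontinuous, and hence continuous on $[0,\infty)$. For every $\mu>0$,
\begin{equation}
G(0)\geqslant\frac{\Psi(\beta)}\beta\geqslant\int_\R\inf_{y>0}\Big[\phi(x)\frac{\psi(\beta/y^2)}\beta+\mu y\Big]dx-\mu .
\end{equation}
As $\beta\downarrow0$, the bracket increases to $\phi(x)/(12y^2)+\mu y$. It is continuous in $y$ and tends to infinity at both ends of $(0,\infty)$, so the infima converge as well. Choose $\mu$ so that the limiting minimizer $(\phi(x)/6\mu)^{1/3}$ equals $\lambda_0(x)$. Monotone convergence now gives $G(0)=\sqrt3\pi/2$.

By (\ref{eq:psi}), $\Psi(\beta)=\frac12\ln(2e\beta)+J(\beta)$, where
\begin{equation}
J(\beta)=\inf_\lambda\Big[\E\ln\frac{\phi(\xi)}{\lambda(\xi)}-\E\ln\erf\frac{\sqrt\beta}{2\lambda(\xi)}\Big].
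\end{equation}
Taking $\lambda=\phi$ gives $J(\beta)\leqslant-\ln\erf\sqrt{\pi\beta/2}$. The first term in the bracket is at least $\int(\sqrt\phi-\sqrt\lambda)^2$. At each $x\in[-1,1]$, either $\lambda\leqslant\phi/4$ and $(\sqrt\phi-\sqrt\lambda)^2\geqslant c$, or $\lambda>\phi(1)/4$ and $-\ln\erf(\sqrt\beta/2\lambda)\geqslant ce^{-C\beta}$. Hence $J(\beta)\geqslant ce^{-C\beta}$. The choice $\gamma=1/2$ yields $G(\kappa)\geqslant1+2J(e^{2\kappa}/2)$, which is the lower bound.

Only values of $\gamma$ with $H(\gamma,\kappa)\geqslant\gamma$ matter in the supremum. For these, with $a=\min(\kappa,1)$, we have $0<H(\gamma,a)\leqslant3e^2\gamma-a$ and $\gamma\leqslant\Psi(\gamma)\leqslant3+\frac12\ln_+\gamma$. The concave function $\Psi$ is continuous on $(0,\infty)$. So for $\kappa>0$ the supremum is attained at some
\begin{equation}
\label{eq:gamma}
\gamma\in[\min(\kappa,1)/23,\ 4].
\end{equation}
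Since $\frac12\ln(2e\gamma)\leqslant\gamma$, for $\kappa\geqslant1$ we obtain $G(\kappa)\leqslant1-23\ln\erf\sqrt{\pi e^{2\kappa}/46}$. This gives the upper bound.

The function $g$ is obtained from $G$ by replacing $\Psi(\beta)$ with
\[
\psi(2\pi e\beta)=\tfrac12\ln(2e\beta)-\ln\erf\sqrt{\pi e\beta/2}.
\]
This function is concave, satisfies (\ref{eq:scal}), and has slope $\pi e/6<3$ at zero. Hence $g(0)=\pi e/6$, and the other arguments apply unchanged.
\end{proof}

Let $\theta_i,\omega_i$, $1\leqslant i\leqslant n$, be independent and uniform on $\R/\Z$, and independent of $X$. Let $U_{ik}\in[-\frac12,\frac12)$ represent $\theta_i+k\omega_i$. For $k\ne l$, the map $(\theta,\omega)\mapsto(\theta+k\omega,\theta+l\omega)$ is a surjective homomorphism of the torus and so preserves the uniform measure. The vectors $(U_{ik})_{i\leqslant n}$ are therefore pairwise independent and uniform on the cube. For a function $w\geqslant0$ and an integer $K\geqslant1$, define
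\begin{equation}
V_k=\sum_{i=1}^nw(X_i)^2U_{ik}^2,\qquad V=\min_{0\leqslant k<K}V_k,\qquad\mathcal E_K(w)=\frac1n\E V .
\end{equation}
Chebyshev's inequality for the number of $k$ with $V_k\leqslant t$ gives
\begin{equation}
\label{eq:cheb}
\Prob[V>t\mid X]\leqslant\frac1{K\,\Prob[V_0\leqslant t\mid X]} .
\end{equation}

\begin{lemma}[Coupling]
\label{lem:couple}
Let $Q\geqslant C$ and $K\geqslant1$ be integers, let $n\leqslant Q^2$, and put $h=Q^{-4}$ and $P=KQ^{20}$. Cut $[-Q,Q]$ into cells of length $h$. Cut each cell into equal steps whose number is a positive multiple of $P$, and let $A$ be the set of all endpoints. Let $\Delta(x)$ be the step at $x$, with $\Delta(x)=0$ for $|x|>Q$, and let $\Delta_*=\max\Delta$. With the scales $s_k=(1+k/P)^{-1}$, $0\leqslant k<K$, we have
\begin{equation}
D\leqslant e^{1/Q}\mathcal E_K(\Delta)+C\Delta_*^2Q^{-13}+Ce^{-Q^2/2}.
\end{equation}
\end{lemma}
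\begin{proof}
As $s_k\leqslant1$, the squared error at $x$ is at most $Z(x)=\min_k\sum_i\dist((1+k/P)x_i,A)^2$. Call $x$ regular if all its coordinates lie in $[-Q,Q]$ at distance more than $Q^{-19}$ from $h\Z$. The vector $X$ is irregular with probability at most $CnQ^{-15}\leqslant CQ^{-13}$. Using $k=0$, we always have $Z(x)\leqslant n\Delta_*^2+\sum_i(|x_i|-Q)_+^2$. So the irregular vectors contribute at most the last two terms of the claim.

Obtain $X'$ from $X$ by resampling each coordinate in $[-Q,Q]$ uniformly within its cell. The density of $X$ is at most $e^{nQh}\leqslant e^{1/Q}$ times that of $X'$. It remains to bound $Z(X')$ for regular $X'$.

Condition on the cells. A coordinate in a cell $[a,a+h]$ with $m$ steps of length $\Delta$ equals $X_i'=a+\Delta(j+\theta)$. Here $j$ is uniform on $\{0,\dots,m-1\}$, and $\theta$ is independent of $j$ and uniform on $[0,1)$. For regular $X'$, the point $(1+k/P)X_i'$ stays in this cell, so
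\begin{equation}
\dist((1+k/P)X_i',A)=\Delta\dist(\theta+k\widetilde\omega,\Z),\qquad\widetilde\omega=\frac a{P\Delta}+\frac{j+\theta}P .
\end{equation}
Take a new independent $\theta'$, uniform on $[0,1)$, and put $\omega=a/(P\Delta)+(j+\theta')/P$. Because $P$ divides $m$, the variable $\omega$ is uniform modulo $1$, and it is independent of $\theta$. Moreover, $|k\omega-k\widetilde\omega|\leqslant Q^{-20}$ for all $k<K$.

Do this independently for all coordinates, using new uniform pairs $(\theta,\omega)$ for those outside $[-Q,Q]$. The pairs are then uniform and independent of the cells, as in the definition of $\mathcal E_K(\Delta)$. For regular $X'$ we get $Z(X')\leqslant V+2n\Delta_*^2Q^{-20}$. Taking expectations completes the proof.
\end{proof}

Let $\Lambda$ be the convex set of positive, even, bounded functions $\lambda$ that are nonincreasing in $|x|$ and satisfy $\int\lambda\leqslant1$ and $\E\lambda(\xi)^{-2}<\infty$.

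\begin{lemma}
\label{lem:build}
Let $Q=\lfloor p\rfloor\geqslant C$, $n\leqslant Q^2$ and $K\leqslant\min\{2^b,2^pQ^{-27}\}$. If $\lambda\in\Lambda$ and $\lambda(0)\leqslant Q^2$, then
\begin{equation}
4^pD^*(n,p,b)\leqslant(1+C/Q)\,\mathcal E_K(1/\lambda)+CQ^{-9}.
\end{equation}
\end{lemma}
\begin{proof}
Put $N'=2^p(1-4/Q)$. In Lemma \ref{lem:couple}, give each closed cell $I$ the number of steps $N'h(\sup_I\lambda+Q^{-2})$, rounded up to a multiple of $P$. The resulting alphabet is symmetric. There are $2Q^5$ cells, so
\begin{equation}
|A|\leqslant1+N'\big(1+2h\lambda(0)+2/Q\big)+2Q^5P\leqslant2^p .
\end{equation}
Finally, $\Delta(x)\leqslant1/(N'\lambda(x))$ and $\Delta_*\leqslant Q^2/N'$, and Lemma \ref{lem:couple} gives the claim.
\end{proof}

\begin{lemma}
\label{lem:ld}
Fix $\delta>0$ and $w$ with $\E w(\xi)^2<\infty$. The supremum
\begin{equation}
I_w(\delta)=\sup_{\beta\geqslant0}\big[\E\psi(\beta w(\xi)^2)-\beta\delta\big]
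\end{equation}
is attained in $[0,1/(2\delta)]$. If $\kappa>I_w(\delta)$ and $K=\lceil e^{n\kappa}\rceil$, then $\limsup_{n\to\infty}\mathcal E_K(w)\leqslant\delta$.
\end{lemma}
\begin{proof}
The first claim follows from $\psi'(t)\leqslant1/(2t)$. At a maximizer $\beta$, the number $m=\E[w(\xi)^2\psi'(\beta w(\xi)^2)]$ satisfies $m\leqslant\delta$ and $\beta m=\beta\delta$. Let $\widetilde\Prob$ keep the law of $X$ and give the $U_{i0}$ independent conditional densities proportional to $e^{-\beta w(X_i)^2y^2}$ on $[-\frac12,\frac12]$. Under $\widetilde\Prob$, the summands of $V_0$ are i.i.d. with mean $m$. For $\varepsilon>0$,
\begin{equation}
\Prob[V_0\leqslant n(\delta+\varepsilon)\mid X]\geqslant e^{n\beta(m-\varepsilon)-\sum_i\psi(\beta w(X_i)^2)}\,\widetilde\Prob\big[|V_0-nm|\leqslant n\varepsilon\mid X\big].
\end{equation}
By the law of large numbers, the right side exceeds $\frac12e^{-n(I_w(\delta)+(\beta+1)\varepsilon)}$ with probability tending to one. For small $\varepsilon$, (\ref{eq:cheb}) then gives $\Prob[V>n(\delta+\varepsilon)]\to0$. The variables $V/n\leqslant\frac1n\sum_iw(X_i)^2$ are uniformly integrable, and the claim follows.
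\end{proof}

We turn to the lower bounds. For large $q$, put $h=q^{-1/4}$, let $T$ be the least multiple of $h$ that is at least $\sqrt{\ln q}$, and let $W=\{x:h\leqslant|x|\leqslant T\}$.

\begin{lemma}
\label{lem:family}
Let $q\geqslant C$, $n\geqslant q$, $M\geqslant q$ and $0<\beta\leqslant q^5$. Consider a family of nonempty sets $B\subset\R$ with $|B\cap W|\leqslant M$, having at most $q^6e^{n\kappa}$ distinct traces $B\cap W$. With probability at least $1-q^{-1/10}$, every set in the family satisfies
\begin{equation}
\frac{\beta M^2}n\sum_i\dist(X_i,B)^2\geqslant\Psi(\beta)-\kappa-q^{-1/5}.
\end{equation}
\end{lemma}
\begin{proof}
Cut $W$ into $m\leqslant2T/h$ intervals $I_j$ of length $h$. Let $B'$ consist of $B\cap W$ and all their endpoints. On $W$ we have $\dist(x,B)\geqslant\dist(x,B')$. Let $M_j$ count the points of $B$ in the interior of $I_j$, and define
\begin{equation}
\lambda_B=\frac{M_j+1}{Mh}+\frac hT\ \text{ on }I_j,\qquad\lambda_B=\phi\ \text{ off }W,\qquad f_B=\psi(\beta/\lambda_B^2)\mathbf 1_W .
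\end{equation}
These objects depend only on the trace of $B$. The set $B'$ cuts $I_j$ into $M_j+1$ gaps. By the concavity of (\ref{eq:Theta}),
\begin{equation}
\frac1h\int_{I_j}e^{-\beta M^2\dist(x,B')^2}dx\leqslant\exp\Big[-\psi\Big(\frac{\beta M^2h^2}{(M_j+1)^2}\Big)\Big]\leqslant e^{-f_B|_{I_j}} .
\end{equation}
On $I_j$, the density $\phi$ varies by a factor of at most $e^{Th}$. Therefore
\[
\E\exp\big[f_B(\xi)-\beta M^2\dist(\xi,B')^2\mathbf 1_W(\xi)\big]\leqslant e^{Th}.
\]
Apply Markov's inequality to the product over the coordinates and take a union bound over the traces. With probability at least $1-1/n$, all $B$ satisfy
\begin{equation}
\label{eq:markov}
\frac{\beta M^2}n\sum_i\dist(X_i,B)^2\geqslant\frac1n\sum_if_B(X_i)-\kappa-Th-\frac{\ln(nq^6)}n .
\end{equation}

Each $f_B$ is constant on the intervals $I_j$ and takes values in $[0,C\ln q]$. The expected $\ell_1$ distance between the empirical frequencies of these intervals and their probabilities is at most $\sqrt{m/n}$. So this distance is at most $q^{-1/4}$ outside an event of probability $C(\ln q)^{1/4}q^{-1/8}$. When it is, all $B$ satisfy
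\begin{equation}
\frac1n\sum_if_B(X_i)\geqslant\E f_B(\xi)-Cq^{-1/4}\ln q .
\end{equation}
Finally, $\int\lambda_B\leqslant1+m/M+2h+\Prob[\xi\notin W]\leqslant1+Cq^{-1/4}$, and
\[
\E[\psi(\beta/\phi(\xi)^2);\,\xi\notin W]\leqslant\E[C\ln q+\xi^2;\,\xi\notin W]\leqslant Cq^{-1/4}\ln q .
\]
Normalizing $\lambda_B$ and using (\ref{eq:scal}) gives $\E f_B(\xi)\geqslant\Psi(\beta)-Cq^{-1/4}\ln q$. Substitute these bounds into (\ref{eq:markov}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
Put $N=2^p$, so that $e^{n\kappa}=\min(N,2^b)$. Since $G<3$, we may assume $N^2e^{2\kappa}D\leqslant3$. Let $\eta=1/(Nq^2)$, and round every nonzero scale to the grid $\{\pm(1+\eta)^j:j\in\Z\}$ with relative error at most $\eta$. This increases $\sqrt D$ by at most $\eta(1+\sqrt D)$. As $e^\kappa\leqslant q$, it increases $N^2e^{2\kappa}D$ by at most $C/q$. We may thus work with scales on the grid.

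For each $a\in A$, at most $2+2\ln(T/h)/\ln(1+\eta)\leqslant Nq^3$ grid scales $s$ satisfy $sa\in W$. Call a scale dense if $|sA\cap W|>N/q^2$, and sparse otherwise. Order $A$ by absolute value and mark every $\lfloor N/q^2\rfloor$-th element, which makes at most $2q^2$ marks. The elements with $sa\in W$ are consecutive in this order, so a dense scale sends a marked element into $W$. Hence the number of dense scales is at most
\begin{equation}
\min\{2^b,2Nq^5\}\leqslant q^6e^{n\kappa}.
\end{equation}
The sparse scales have at most $\min\{2^b,N^2q^3+1\}\leqslant q^6e^{2n\kappa}$ distinct traces, including the empty one.

Put $\bar\kappa=\kappa+q^{-1/10}$, and let $\gamma$ be a maximizer for $G(\bar\kappa)$ as in (\ref{eq:gamma}). Apply Lemma \ref{lem:family} to the dense scales with $M=N$ and $\beta=\gamma e^{2\kappa}$. Since $H(\gamma,\kappa)\geqslant H(\gamma,\bar\kappa)=\gamma G(\bar\kappa)$, we obtain
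\begin{equation}
\label{eq:dense}
\frac{N^2e^{2\kappa}}n\sum_i\dist(X_i,sA)^2\geqslant G(\bar\kappa)-23q^{-1/10}.
\end{equation}
Next apply it to the sparse scales with $2\kappa$ in place of $\kappa$, $M=N/q^2$ and $\beta=e^{4\kappa}/2$. Here $\Psi(\beta)-2\kappa\geqslant\frac12\ln(2e\beta)-2\kappa=\frac12$. So the left side of (\ref{eq:dense}) is at least $q^4e^{-2\kappa}/2>3$ for these scales. With probability at least $1-2q^{-1/10}$, inequality (\ref{eq:dense}) thus holds for all scales at once. Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The lower bound follows from Proposition \ref{prop:conv} and the continuity of $G$. For $b\leqslant p$, the derivation of (\ref{eq:dense}) applies directly to any family of $2^b$ alphabets, which gives the last claim.

For the upper bound at $\kappa=0$, use a single scale. The distortion then does not depend on $n$, and Lemma \ref{lem:build} with $n=K=1$ and $\lambda=\lambda_0$ gives the constant $G(0)$.

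Now let $\kappa>0$. We first check that the infimum in (\ref{eq:Psi}) may be restricted to $\Lambda$. Centered intervals have the largest normal measure among sets of a given length. Replacing $\lambda$ by its symmetric decreasing rearrangement $\lambda^*$ therefore does not increase $\E\psi(\beta/\lambda(\xi)^2)$. The function $(1-\varepsilon)\min(\lambda^*,1/\varepsilon)+\varepsilon e^{-|x|}/2$ belongs to $\Lambda$. By (\ref{eq:scal}), passing to it costs at most $\beta\varepsilon^2/12-\ln(1-\varepsilon)$.

Fix $0<\kappa''<\kappa'<\kappa$ and put $\delta=d(\kappa'')$. We use Fan's minimax theorem \cite{fan} in the following form. If a real function is continuous and concave in one variable on a compact interval, and convex in the other on a convex set, then the maximum over the first and the infimum over the second commute. This gives
\begin{equation}
\inf_{\lambda\in\Lambda}I_{1/\lambda}(\delta)=\max_{0\leqslant\beta\leqslant1/(2\delta)}[\Psi(\beta)-\beta\delta]\leqslant\kappa'' .
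\end{equation}
Fix $\lambda\in\Lambda$ with $I_{1/\lambda}(\delta)<\kappa'$, and let $K=\lceil e^{n\kappa'}\rceil$. Since $n=O(p)$ and $\log_2K=(\kappa'/\kappa+o(1))\min(p,b)$, the conditions of Lemma \ref{lem:build} eventually hold. Lemma \ref{lem:ld} yields $\limsup4^pD^*\leqslant d(\kappa'')$. Letting $\kappa''\uparrow\kappa$ proves (\ref{eq:main}). The variance follows from Lemma \ref{lem:inner}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:int}]
Fix $\varepsilon\in(0,1)$ and $0<\kappa''<\kappa'<\kappa$, and let $K=\lceil e^{n\kappa'}\rceil$. We use Lemma \ref{lem:couple} with a constant step $\Delta=Q^{-4}/(jP)$, $j\in\mathbb N$, where $Q=p$ in (a) and $Q=\lfloor R\rfloor$ in (b). In both cases $\limsup Q^{-1}\log_2P<1$. So $\Delta$ can be chosen asymptotic to any prescribed sequence of the form $2^{-Q+o(Q)}$. Lemma \ref{lem:ld} with $w=1$ shows that this format has distortion at most
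\begin{equation}
\label{eq:grid}
\Delta^2(d_0(\kappa'')+o(1)).
\end{equation}
Its representable vectors are $s_k\Delta\,m$ with $m\in\Z^n$.

(a) Let $T_\pm=\sqrt{2(1\pm\varepsilon)\ln n}$ and take $\Delta\sim(1+\varepsilon)T_+/\alpha$. If $Y\leqslant T_+$, the chosen mantissas satisfy $|m_i|\leqslant(1+Q^{-20})T_+/\Delta+\frac12\leqslant\alpha$. Otherwise use the scale $Y/\alpha$, which contributes at most $\E[Y^2;Y>T_+]/\alpha^2=o(\alpha^{-2})$. Together with (\ref{eq:grid}), this gives the upper bound as $\varepsilon\downarrow0$ and $\kappa''\uparrow\kappa$.

For the lower bound, we may take the scales positive and round them to powers of $1+1/(\alpha n)$. This changes $\sqrt D$ by $O(1/(\alpha n))$. Put $\Delta_0=T_-/\alpha$. With probability tending to one, $T_-+1\leqslant Y\leqslant n$. On this event every scale outside $[\Delta_0,2n]$ has squared error at least $1$, whereas $n\Delta_0^2\to0$. There are $e^{n(\kappa+o(1))}$ remaining scales. Since $\sum_{k\in\Z}\phi(y+ks)\leqslant1/s+1$, each of them satisfies
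\begin{equation}
\E e^{-\beta\dist(\xi,s\Z)^2/\Delta_0^2}\leqslant e^{-\psi(\beta)}+\Delta_0\sqrt{\pi/\beta}.
\end{equation}
The probability that one of them has squared error at most $n\delta\Delta_0^2$ is thus at most $e^{n(\kappa+\beta\delta-\psi(\beta)+o(1))}$. For $\delta<d_0(\kappa)$, this tends to zero for a suitable $\beta$. Letting $\delta\uparrow d_0(\kappa)$ and $\varepsilon\downarrow0$ proves the lower bound. The variance follows from Lemma \ref{lem:inner}, since $S=\R$ is optimal for this alphabet.

(b) Take $\Delta\sim(1+\varepsilon)\sqrt{2\pi e}\,e^{\kappa'}2^{-R}$. Encode $(k,m)$ by a Shannon code for the weights $K^{-1}\prod_i[\Delta\phi(\Delta m_i)/(1+\Delta)]$, whose sum is at most one. By (\ref{eq:grid}), $\E\|\Delta m\|^2/n\to1$. The mean code length per element, in nats, is therefore at most
\begin{equation}
\kappa'-\ln\Delta+\tfrac12\ln(2\pi e)+o(1)=R\ln2-\ln(1+\varepsilon)+o(1).
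\end{equation}
Also $4^RD\leqslant(1+\varepsilon)^22\pi e\cdot e^{2\kappa'}d_0(\kappa'')+o(1)$. By Lemma \ref{lem:G}, the constant can be made arbitrarily close to $g(\kappa)$. After encoding, multiply all scales by the constant $u/v$ from the proof of Lemma \ref{lem:inner}. This does not increase $D$, and it makes the last term of (\ref{eq:uv}) vanish.
\end{proof}

Below, $\Omega_n=(2\pi e/n)^{n/2}(\pi n)^{-1/2}(1+O(1/n))$ is the volume of the unit ball in $\R^n$.

\begin{proof}[Proof of Proposition \ref{prop:second}]
(a) Put $\varepsilon=n^{1/(2n)}2^{-R}\leqslant1/n$. For the codebook $\mathcal C$ and every $x$,
\begin{equation}
\dist(x,\mathcal C)^2\geqslant\varepsilon^2\|x\|^2-\sum_{y\in\mathcal C}\big(\varepsilon^2\|x\|^2-\|x-y\|^2\big)_+ .
\end{equation}
Where the summand for $y$ is positive, we have $t\leqslant\|x\|\leqslant t(1+\varepsilon)/(1-\varepsilon)$ with $t=\|y\|/(1+\varepsilon)$. Its expectation is therefore at most
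\begin{equation}
(2\pi)^{-n/2}e^{-t^2/2}\,\frac{2\Omega_n}{n+2}\Big(\varepsilon t\,\frac{1+\varepsilon}{1-\varepsilon}\Big)^{n+2}\leqslant\frac{C\varepsilon^{n+2}}{\sqrt n},
\end{equation}
where we maximized over $t$ at $t^2=n+2$. Since $2^{nR}\varepsilon^n=\sqrt n$, it follows that $4^RD\geqslant n^{1/n}(1-C/n)$, which implies (a).

(b) By (a), only the upper bound is needed. Let $K=\lfloor2^b\rfloor$, $\kappa=(\ln K)/n$ and
\begin{equation}
\lambda(x)=\Big(1-\frac1n\Big)\phi(x)+\frac{e^{-|x|}}{2n}\leqslant\frac12 .
\end{equation}
Condition (\ref{eq:range}) gives $Q\geqslant n$, $e^\kappa\leqslant n$, and the hypotheses of Lemma \ref{lem:build}. Also $4^R\leqslant4^pe^{2\kappa}(1+C/n)$. It thus suffices to prove $e^{2\kappa}\mathcal E_K(1/\lambda)\leqslant1+(\ln n+C)/n$.

Given $X$, the vector $(U_{i0}/\lambda(X_i))_i$ has constant density $\prod_i\lambda(X_i)$ on a box containing $[-1,1]^n$. Put $t_1^2=n/(4\ln n)$. By the spherical cap bound, a coordinate of a uniform point in the unit ball exceeds $y$ in absolute value with probability at most $2e^{-ny^2/2}$. So for $t\leqslant t_1$, at least half of the ball of radius $t$ lies in $[-1,1]^n$. By (\ref{eq:cheb}),
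\begin{equation}
\Prob[V>t^2\mid X]\leqslant\min\{1,(r/t)^n\}\quad(t\leqslant t_1),\qquad r=\Big(\frac2{K\Omega_n\prod_i\lambda(X_i)}\Big)^{1/n}.
\end{equation}
Integration gives $\E\min(V,t_1^2)\leqslant\frac n{n-2}\E r^2$. From $\E\phi(\xi)^{-a}=(2\pi)^{a/2}(1-a)^{-1/2}$ for $a<1$, we get
\begin{equation}
\E r^2\leqslant\Big(\frac2{K\Omega_n}\Big)^{2/n}\frac{2\pi(1-2/n)^{-n/2}}{(1-1/n)^2}\leqslant ne^{-2\kappa}\Big(1+\frac{\ln n+C}n\Big).
\end{equation}
The same formula with $a=1/2$ gives
\begin{equation}
\Prob[V>t_1^2]\leqslant\E(r/t_1)^{n/2}\leqslant\big(Ce^{-\kappa}\sqrt{\ln n}\big)^{n/2}\leqslant e^{-n},
\end{equation}
provided that $C_0$ is large enough. Finally, $\E V^2\leqslant n^2\E\lambda(\xi)^{-4}\leqslant Cn^6$. By the Cauchy--Schwarz inequality, $\E[V;V>t_1^2]\leqslant Cn^3e^{-n/2}$, which is negligible because $e^\kappa\leqslant n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:curve}]
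Put $\rho=R\ln2/n$ and $q=\min(n,R)$. We claim that for large $q$,
\begin{equation}
\label{eq:Llow}
L(n,R)\geqslant G(\rho+2q^{-1/10})-Cq^{-1/10}.
\end{equation}
Given $p+b/n\leqslant R$, increase $p$ to $p'=R-\min(b,R)/n$, which cannot increase $D^*$. Let $q'=\min(n,p')\geqslant q/2$ and $\kappa=\min(p',b)\ln2/n$. Then $\kappa\leqslant\rho$ and $4^{p'}e^{2\kappa}\leqslant4^R$. If $\kappa\leqslant\ln q'$, apply Proposition \ref{prop:conv}. Otherwise $\rho>\ln(q/2)$, so $G(\rho)\leqslant1+C/q$ by Lemma \ref{lem:G}, and the bound $L\geqslant1$ suffices. This proves (\ref{eq:Llow}).

Now pass to a subsequence along which $\rho\to\rho_\infty\in[0,\infty]$. For any finite $\kappa\leqslant\rho_\infty$, take $b=\min(R,n\kappa/\ln2)$ and $p=R-b/n$. Proposition \ref{prop:main} gives $\limsup L\leqslant G(\kappa)$. With (\ref{eq:Llow}), this shows that $L\to G(\rho_\infty)$ and proves the first claim.

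Since $G(\kappa)>1$ for finite $\kappa$, the second claim follows once bounded $n$ is excluded. Concatenating blocks gives a quantizer of the same rate and distortion in any dimension $n'$ divisible by $n$. Proposition \ref{prop:second}(a) with a large fixed $n'$ then keeps $L$ away from $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:size}]
Put $n_0=2R/\log_2\log_2R$ and fix $\varepsilon\in(0,1)$. For $n_1=\lfloor(1-\varepsilon/2)n_0\rfloor$, let $b$ be the left side of (\ref{eq:range}) and let $p=R-b/n_1$. Then $b=(1-\varepsilon/2+o(1))R$ and $p=(1-o(1))R$, so (\ref{eq:range}) holds. Hence
\begin{equation}
\label{eq:n1}
L(n_1,R)-1\leqslant\frac{1+o(1)}{1-\varepsilon/2}\,\frac{\ln R}{n_0}.
\end{equation}

Let $a\in\{1-\varepsilon,1+\varepsilon\}$ and $n\leqslant an_0$. Some multiple $n'$ of $n$ lies in $[an_0/2,an_0]$. Concatenation and Proposition \ref{prop:second}(a) give, uniformly in such $n$,
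\begin{equation}
\label{eq:small}
L(n,R)-1\geqslant\frac{\ln n'-C}{n'}\geqslant\frac{1-o(1)}a\,\frac{\ln R}{n_0}.
\end{equation}

For $n\geqslant(1+\varepsilon)n_0$, we have $q\geqslant n_0$ and $e^{2\rho}\leqslant(\log_2R)^{1/(1+\varepsilon)}$. By (\ref{eq:Llow}) and Lemma \ref{lem:G}, uniformly in such $n$,
\begin{equation}
L(n,R)-1\geqslant c\exp\big(-C(\log_2R)^{1/(1+\varepsilon)}\big)-Cn_0^{-1/10}=R^{-o(1)}.
\end{equation}
This is much larger than (\ref{eq:n1}). The minimum therefore exists, and by (\ref{eq:small}) with $a=1-\varepsilon$, every minimizer lies between $(1-\varepsilon)n_0$ and $(1+\varepsilon)n_0$. Its value is bounded above by (\ref{eq:n1}) and below by (\ref{eq:small}) with $a=1+\varepsilon$. Letting $\varepsilon\downarrow0$ proves both formulas.
\end{proof}

\end{document}
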